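\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}

\title{A Short Proof of the Non-Asymptotic Error Estimate\\ for Path-Dependent McKean--Vlasov Control}
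\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bokanowski, Chassagneux, Li and Reisinger proved an error bound $O(h^{1/4}+M^{-\gamma})$ for the approximation of path-dependent McKean--Vlasov control by an Euler scheme with step $h$ and $M$ particles. We give a short proof under their regularity and moment assumptions: the volatility is uncontrolled, the coefficients are Lipschitz and the costs locally Lipschitz in the path and its law for the $L^2$ path norm, the data are $1/4$-H\"older in time and bounded at the origin, all uniformly in the control, and the initial state has a moment of order $q>2$. Their convexity assumption is not needed. First, the control is sampled at a random time in the previous grid interval. Second, all auxiliary randomness is generated from the first Brownian increment. Third, one Gronwall comparison handles the time and particle errors together. The resulting bound, $O(h^{1/4}+(1+\log M)^{-1/4})$, implies theirs.
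\end{abstract}

\tableofcontents

\section{Introduction}

McKean--Vlasov (MKV) control describes a planner who steers a large population of interacting agents \cite{CD18}. In the path-dependent problem, the dynamics and costs of an agent involve its whole past trajectory and the law of that trajectory \cite{CGK23}. To compute the value $V$, one replaces time by a grid with $N$ steps of size $h$, the law by the empirical measure of $M$ particles, and the control by a function of finitely many inputs.

Bokanowski, Chassagneux, Li and Reisinger \cite{BCLR26} analyse the scheme in which these inputs are the particle's initial state and past Brownian increments. For states in $\R^d$ and an initial moment of order $q>2$, their main result \cite[Theorem~5.2]{BCLR26} bounds the error in the value by
\begin{equation}\label{eq:target}
C\big(h^{1/4}+M^{-\gamma}\big),\qquad \gamma=\min\Big\{\frac1{(N+1)d},\frac{q-2}{2q}\Big\}.
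\end{equation}
Their proof passes through intermediate control problems. A Filippov-type convexity condition turns an open-loop control into a piecewise constant one. Dynamic programming and measurable selection then produce a feedback control. Finally, a separate stability estimate and the Fournier--Guillin theorem \cite{FG15} in dimension $(N+1)d$ deal with the particles.

\paragraph{Our work.}
We prove \eqref{eq:target} by comparing the particle system directly with the continuous-time state observed on the grid. We keep the regularity conditions of \cite{BCLR26}, recalled in Assumption~\ref{ass}, and drop the convexity condition. The argument has three parts.
\begin{itemize}
\item \emph{Sampling.} At each grid time we use the value that the given control took at a uniform random time in the previous interval. The sampling errors are centred and orthogonal, so they add up to $O(h^{1/2})$. This replaces convexity.
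\item \emph{Copying.} The sampled control depends on more than the Brownian increments. We build a copy in law in which the first increment supplies all the extra randomness. That increment has size $h^{1/2}$, so little is lost. This replaces dynamic programming and measurable selection.
\item \emph{Comparing.} The copy solves the Euler recursion up to a small residual, and one Gronwall comparison shows that the particles stay close to it. The empirical measure is controlled by rounding paths to a finite set.
\end{itemize}
For $q>2$ this gives the bound $C(h^{1/4}+(1+\log M)^{-1/4})$ (Theorem~\ref{thm:main}), from which \eqref{eq:target} follows in two lines (Corollary~\ref{cor}). The new bound tends to zero however $h\to0$ and $M\to\infty$, whereas \eqref{eq:target} requires $\log M\gg N$. The same proof gives the time-discretisation bounds of \cite[Theorem~3.6 and Corollary~4.1]{BCLR26}. Besides martingale inequalities, we quote only the well-posedness of the state equation and the textbook transfer theorem.

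\paragraph{Related work on path-dependent MKV control.}
The closest work after \cite{BCLR26} is that of Lauri\`ere and Talbi \cite{LT26}. They treat a different particle problem, in which the planner observes all particles, and obtain the rate $(\log\log M/\log M)^{1/4}$ in continuous time. They keep a convexity condition, adapt the time discretisation of \cite{BCLR26}, and use dynamic programming with empirical estimates whose constants are uniform in the path dimension. We do not treat their problem.

\paragraph{Related work on the tools.}
The ingredients are known, and our contribution is their combination into a short proof. Random Riemann sums go back at least to Haber \cite{Hab66}; see \cite{KW17} for their use in time stepping. Sampling actions on a grid is a standard way to realise relaxed controls \cite{JOZ25,Kot26}, and deterministic Euler schemes are known to converge without convexity \cite{San09}. The idea of spending an initial piece of the Brownian motion on auxiliary randomness is taken from the qualitative limit theory of Djete, Possama\"i and Tan \cite{DPT22}. The particle comparison is the synchronous coupling of \cite{Szn91}. Lemma~\ref{lem:emp} is a crude form of the quantisation argument of \cite{BLG14}; He and Yuan \cite{HY26} obtain the sharp empirical rate for It\^o processes, in the supremum norm.

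\paragraph{Organization.}
Section~\ref{sec:setup} sets up the control problem, and Section~\ref{sec:scheme} states the scheme and the results. Section~\ref{sec:feedback} carries out the sampling and copying. Section~\ref{sec:particles} proves the main theorem. Three routine estimates are proved in Section~\ref{sec:proofs}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\cL(Z)$ for the law of $Z$, and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$. For a path $x:[0,T]\to\R^d$, let $\|x\|_\infty=\sup_t|x_t|$ and $\|x\|_2^2=\frac1T\int_0^T|x_t|^2\dd t$. We call $x$ \emph{stopped at $t$} if $x=x_{\cdot\wedge t}$. The quadratic Wasserstein distance for the norm $\|\cdot\|_2$ is $\cW$. The space of continuous paths is $\mathscr C$, and $\mathcal P_{\infty,2}$ is the set of laws $\nu$ on $\mathscr C$ for which $\fm(\nu):=(\int\|x\|_\infty^2\,\nu(\mathrm dx))^{1/2}$ is finite.

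\section{Path-dependent McKean--Vlasov Control}\label{sec:setup}

\subsection{Problem setup}

Let $(\Omega,\cF,\mathbb P)$ carry a $d^W$-dimensional Brownian motion $W$ and a $\sigma$-field $\cG$ independent of $W$. Let $\cF_t$ be the completion of $\cG\vee\sigma(W_s:s\le t)$. The initial state is an $\cF_0$-measurable vector $\xi\in\R^d$ with
\[
\E|\xi|^q\le c\qquad\text{for some }q\ge2 .
\]
In \cite{BCLR26} the initial datum is a path, but at initial time $0$ only its starting point $\xi$ matters. Actions lie in a nonempty Polish space $A$.

The data are measurable functions: a drift $b(t,x,\nu,u)\in\R^d$, a volatility $\sigma(t,x,\nu)\in\R^{d\times d^W}$, and real costs $f(t,x,\nu,u)$ and $g(x,\nu)$. Here $t\in[0,T]$, $x\in\mathscr C$, $\nu\in\mathcal P_{\infty,2}$ and $u\in A$. At time $t$ they are evaluated only on paths stopped at $t$.

\begin{assumption}\label{ass}
There is a constant $L$ with the following property. Let $u\in A$, let $x,x'\in\mathscr C$ be stopped at $t,t'$ respectively, and let $\nu,\nu'\in\mathcal P_{\infty,2}$. Put
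\[
D=|t-t'|^{1/4}+\|x-x'\|_2+\cW(\nu,\nu'),\qquad
\Theta=1+\|x\|_\infty+\|x'\|_\infty+\fm(\nu)+\fm(\nu').
\]
Then:
\begin{enumerate}[(i)]
\item $|b(t,x,\nu,u)-b(t',x',\nu',u)|+|\sigma(t,x,\nu)-\sigma(t',x',\nu')|\le LD$;
\item $|f(t,x,\nu,u)-f(t',x',\nu',u)|\le L\Theta D$, and $|g(x,\nu)-g(x',\nu')|\le L\Theta D$ when $t=t'=T$;
\item $|b(0,0,\delta_0,u)|+|\sigma(0,0,\delta_0)|+|f(0,0,\delta_0,u)|+|g(0,\delta_0)|\le L$.
\end{enumerate}
\end{assumption}

These are \cite[Assumptions~2.2 and~2.3]{BCLR26}, restricted to stopped paths. In the first of them $t'$ is misprinted as $t$ on the left-hand sides; we use the form that the proofs there use.

Throughout, $C$ denotes a constant depending only on $L,T,d,d^W,q,c$. In particular it does not depend on $h$, $M$ or the control. Assumption~\ref{ass} gives the growth bounds
\begin{equation}\label{eq:growth}
|b|+|\sigma|\le C\big(1+\|x\|_\infty+\fm(\nu)\big),\qquad
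|f|+|g|\le C\big(1+\|x\|_\infty+\fm(\nu)\big)^2 .
\end{equation}

\subsection{Continuous-time control problem}

Let $\cA$ be the set of $(\cF_t)$-progressive processes with values in $A$. For $\alpha\in\cA$, the state $X=X^\alpha$ solves
\begin{equation}\label{eq:sde}
X_t=\xi+\int_0^tB_s\dd s+\int_0^t\Sigma_s\dd W_s,
\end{equation}
where $B_s$, $\Sigma_s$ and $F_s$ denote the values of $b$, $\sigma$ and $f$ at $(s,X_{\cdot\wedge s},\cL(X_{\cdot\wedge s}),\alpha_s)$. The cost and the value are
\[
J(\alpha)=\E\Big[\int_0^TF_s\dd s+g(X,\cL(X))\Big],\qquad V=\inf_{\alpha\in\cA}J(\alpha).
\]
Since $\|\cdot\|_2\le\|\cdot\|_\infty$, the coefficients are Lipschitz for the supremum norm. Hence \eqref{eq:sde} has a unique continuous adapted solution with $\E\|X\|_\infty^2<\infty$ \cite[Proposition~2.8]{CGK23}. We need the usual moment bounds, proved in Section~\ref{ssec:moments}. With \eqref{eq:growth}, they show that $V$ is finite.

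\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass}, for all $\alpha\in\cA$ and $s,t\in[0,T]$,
\[
\E\|X\|_\infty^q\le C,\qquad \E|X_t-X_s|^2\le C|t-s|.
\]
\end{lemma}

\section{Discrete-time Control Problem}\label{sec:scheme}

\subsection{Euler scheme and particle system}

Fix $N\ge1$ and set $h=T/N$, $t_n=nh$ and $\Delta W_n=W_{t_n}-W_{t_{n-1}}$. A sequence is \emph{adapted} if its $n$th term is $\cF_{t_n}$-measurable. Let $\cA^\pi$ be the set of adapted $A$-valued sequences $a=(a_n)_{0\le n<N}$. Let $\cA^W\subset\cA^\pi$ consist of the \emph{feedback controls}
\[
a_n=\psi_n(\xi,\Delta W_1,\dots,\Delta W_n),\qquad \psi_n\text{ Borel}.
\]

For a sequence $y$ in $\R^d$, let $\ell_ny$ be the path that interpolates $y_0,\dots,y_n$ linearly on the grid and is constant after $t_n$. Each of its values is a convex combination of the $y_k$, $k\le n$, with weights not depending on $y$. So, for a random sequence $Y$,
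\begin{equation}\label{eq:interp}
\|\ell_nY\|_\infty\le\max_{k\le n}|Y_k|,\qquad \E\|\ell_nY\|_2^2\le\max_{k\le n}\E|Y_k|^2 .
\end{equation}

We treat the particle system and its mean-field limit together. For random paths $Z^1,\dots,Z^M$, write $Z=Z^1$ and $\cL_M(Z)=\frac1M\sum_m\delta_{Z^m}$. When $M=\infty$ there is a single path $Z$, and $\cL_\infty(Z)=\cL(Z)$.

Given $a\in\cA^\pi$, take independent copies $(\xi^m,W^m,a^m)$ of $(\xi,W,a)$. Set $\bar X^m_0=\xi^m$ and
\begin{equation}\label{eq:scheme}
\bar X^m_{n+1}=\bar X^m_n+b\big(t_n,\ell_n\bar X^m,\cL_M(\ell_n\bar X),a^m_n\big)h
+\sigma\big(t_n,\ell_n\bar X^m,\cL_M(\ell_n\bar X)\big)\Delta W^m_{n+1}.
\end{equation}
The particles are exchangeable, so their average cost is the cost of the first one:
\[
J^M(a)=\E\Big[\sum_{n<N}f\big(t_n,\ell_n\bar X,\cL_M(\ell_n\bar X),a_n\big)h+g\big(\ell_N\bar X,\cL_M(\ell_N\bar X)\big)\Big].
\]
The three discrete values studied in \cite{BCLR26} are
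\[
\bar V=\inf_{a\in\cA^\pi}J^\infty(a),\qquad
\widehat V=\inf_{a\in\cA^W}J^\infty(a),\qquad
V^M=\inf_{a\in\cA^W}J^M(a).
\]

\subsection{Approximation error}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $\E|\xi|^q\le c$.
\begin{enumerate}[(i)]
\item If $q\ge2$, then $|\bar V-V|+|\widehat V-V|\le Ch^{1/4}$.
\item If $q>2$, then for all integers $N,M\ge1$,
\[
|V^M-V|\le C\big(h^{1/4}+(1+\log M)^{-1/4}\big).
\]
\end{enumerate}
\end{theorem}

The main theorem of \cite{BCLR26} follows, without its convexity assumption and without its restriction $(N+1)d\ge5$.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds and $\E|\xi|^q\le c$ with $q>2$. Then, for all $N,M\ge1$ and with $\gamma$ as in \eqref{eq:target},
\[
|V^M-V|\le C\big(h^{1/4}+M^{-\gamma}\big).
\]
\end{corollary}

\begin{proof}
If $\log M\ge(N+1)d$, then $(1+\log M)^{-1/4}\le N^{-1/4}=(h/T)^{1/4}$. Otherwise $M^{-\gamma}\ge e^{-1}$, so $(1+\log M)^{-1/4}\le1\le eM^{-\gamma}$.
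\end{proof}

\begin{remark}\label{rem:constant}
The display in \cite[Theorem~5.2]{BCLR26} has no constant in front of $M^{-\gamma}$. The proof above gives that form too, as soon as $C(1+\log M)^{-1/4}\le e^{-1}$, a threshold independent of $h$. For small $M$ the constant is necessary. Let $T=d=1$, write $\langle x\rangle=\int_0^1x_t\dd t$, and put $G(x,\nu)=|\langle x\rangle-\int\langle y\rangle\,\nu(\mathrm dy)|$. If $b=\sigma=f=0$, $g=2G$ and $\xi$ is a fair sign, then $V=2$ and $V^1=0$ for every $h$.
\end{remark}

\section{Feedback Controls by Random Sampling}\label{sec:feedback}

Let $Y=(Y_n)_{0\le n\le N}$ be a square-integrable random sequence with $Y_0=\xi$. We abbreviate
\[
b_n(Y,u)=b\big(t_n,\ell_nY,\cL(\ell_nY),u\big),
\]
and define $\sigma_n(Y)$, $f_n(Y,u)$ and $g_N(Y)$ in the same way. For an $A$-valued random sequence $a$, the \emph{residual} and the \emph{cost} of the pair $(Y,a)$ are
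\begin{align*}
R_n&=Y_n-\xi-\sum_{k<n}\big(b_k(Y,a_k)h+\sigma_k(Y)\Delta W_{k+1}\big),\qquad \rho(Y,a)=\max_{n\le N}\|R_n\|_{L^2},\\
I(Y,a)&=\E\Big[\sum_{n<N}f_n(Y,a_n)h+g_N(Y)\Big].
\end{align*}
The next proposition matches continuous and discrete controls in both directions.

\begin{prop}\label{prop:match}
Suppose that Assumption~\ref{ass} holds. Consider the property
\begin{equation}\label{eq:match}
Y\eqd(X^\alpha_{t_n})_{0\le n\le N},\qquad \rho(Y,a)+|I(Y,a)-J(\alpha)|\le Ch^{1/4}.
\end{equation}
\begin{enumerate}[(i)]
\item For every $a\in\cA^\pi$ there are $\alpha\in\cA$ and an adapted $Y$ satisfying \eqref{eq:match}.
\item For every $\alpha\in\cA$ there are $a\in\cA^W$ and an adapted $Y$ satisfying \eqref{eq:match}.
\end{enumerate}
\end{prop}

We use the \emph{transfer theorem} \cite[Theorem~6.10]{Kal02}: if $P$ and $Z$ are random elements of Polish spaces, there is a Borel map $\phi$ such that $(P',\phi(P',U))\eqd(P,Z)$ whenever $P'\eqd P$ and $U$ is uniform on $[0,1]$ and independent of $P'$. In other words, $Z$ can be simulated from its conditional law given $P$.

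\begin{proof}[Proof of Proposition~\ref{prop:match}]
\textbf{Step 1. Freezing the coefficients.}
Let $\alpha\in\cA$, $X=X^\alpha$ and $Y_n=X_{t_n}$. Suppose $|s-t_n|\le h$. For each $t$, the point $(\ell_nY)_t$ is a convex combination of values of $X$ at times within $2h$ of $t\wedge s$. Lemma~\ref{lem:moments} therefore gives
\begin{equation}\label{eq:close}
\cW\big(\cL(X_{\cdot\wedge s}),\cL(\ell_nY)\big)^2\le\E\|X_{\cdot\wedge s}-\ell_nY\|_2^2\le Ch .
\end{equation}
By Assumption~\ref{ass}, with the Cauchy--Schwarz inequality for the costs,
\begin{equation}\label{eq:freeze}
\|B_s-b_n(Y,\alpha_s)\|_{L^2}+\|\Sigma_s-\sigma_n(Y)\|_{L^2}+\|F_s-f_n(Y,\alpha_s)\|_{L^1}\le Ch^{1/4},
\end{equation}
and likewise $\|g(X,\cL(X))-g_N(Y)\|_{L^1}\le Ch^{1/4}$. By It\^o's isometry, the sum $\sum_{k<n}\int_{t_k}^{t_{k+1}}(\Sigma_s-\sigma_k(Y))\dd W_s$ has $L^2$ norm at most $Ch^{1/4}$. Hence $(\alpha,Y,a)$ satisfies \eqref{eq:match} provided that, for all $n\le N$,
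\begin{equation}\label{eq:need}
\Big\|\int_0^{t_n}\!B_s\dd s-h\sum_{k<n}b_k(Y,a_k)\Big\|_{L^2}
+\Big|\E\Big[\int_0^T\!F_s\dd s-h\sum_{k<N}f_k(Y,a_k)\Big]\Big|\le Ch^{1/4}.
\end{equation}
Given $a\in\cA^\pi$, choose $\alpha_s=a_k$ on $[t_k,t_{k+1})$. Then \eqref{eq:need} is the integral of \eqref{eq:freeze}, and (i) is proved.

\medskip\noindent
\textbf{Step 2. Sampling the control.}
Now let $\alpha\in\cA$ be arbitrary. On a product extension of $\Omega$, take $\tau_1,\dots,\tau_N$ independent of each other and of $\cF$, with $\tau_k$ uniform on $[t_{k-1},t_k]$. Fix any $a_0\in A$ and set
\[
a_k=\alpha_{\tau_k},\qquad 1\le k\le N .
\]
The drift error in \eqref{eq:need} equals
\begin{equation}\label{eq:split}
\sum_{k=1}^n\Big(\int_{t_{k-1}}^{t_k}B_s\dd s-hB_{\tau_k}\Big)
+h\sum_{k=1}^n\big(B_{\tau_k}-b_k(Y,\alpha_{\tau_k})\big)
+h\big(b_n(Y,a_n)-b_0(Y,a_0)\big).
\end{equation}
Given $\cF$, the terms of the first sum are independent and centred. Its second moment is thus at most
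\[
h^2\sum_{k=1}^n\E|B_{\tau_k}|^2=h\int_0^{t_n}\E|B_s|^2\dd s\le Ch .
\]
The second part of \eqref{eq:split} has $L^2$ norm at most $Ch^{1/4}$, by \eqref{eq:freeze} applied conditionally on $\tau_k$. The third has $L^2$ norm at most $Ch$, by \eqref{eq:growth}. The running cost splits in the same way: the first sum has mean zero, and the other two parts obey the same bounds in $L^1$. This proves \eqref{eq:need}, and so \eqref{eq:match}. However, $a$ is not yet a feedback control.

\medskip\noindent
\textbf{Step 3. Copying the pair.}
Put $Z_n=(Y_n,a_n)$, and record the history without the first increment:
\[
H_1=(\xi,Z_1),\qquad H_n=(H_{n-1},\Delta W_n,Z_n),\quad 2\le n\le N .
\]
Since $\alpha$ is progressive, $H_{n-1}$ is $\cF_{t_{n-1}}\vee\sigma(\tau_1,\dots,\tau_N)$-measurable. It is therefore independent of $\Delta W_n$.

Choose independent uniform variables $U_1,\dots,U_N$ that are Borel functions of $\Delta W_1$. For example, apply the Gaussian distribution function to one coordinate and split the binary digits into $N$ subsequences. We construct $H'_n\eqd H_n$ as a Borel function of $(\xi,U_1,\dots,U_n,\Delta W_2,\dots,\Delta W_n)$.

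The transfer theorem gives $Z'_1=\phi_1(\xi,U_1)$ such that $H'_1=(\xi,Z'_1)\eqd H_1$. Suppose that $H'_{n-1}$ has been constructed. Then $H'_{n-1}$, $\Delta W_n$ and $U_n$ are independent, and so $(H'_{n-1},\Delta W_n)\eqd(H_{n-1},\Delta W_n)$. The transfer theorem gives $Z'_n=\phi_n(H'_{n-1},\Delta W_n,U_n)$ such that $H'_n=(H'_{n-1},\Delta W_n,Z'_n)\eqd H_n$.

Write $Z'_n=(Y'_n,a'_n)$, and set $Y'_0=\xi$ and $a'_0=a_0$. Each $Z'_n$ is a Borel function of $(\xi,\Delta W_1,\dots,\Delta W_n)$. Thus $Y'$ is adapted and $(a'_n)_{n<N}\in\cA^W$. Since $(Y',a')\eqd(Y,a)$, we have $Y'\eqd Y$ and $I(Y',a')=I(Y,a)$.

Finally, for $n\ge1$ the variable $R_n+\sigma_0(Y)\Delta W_1$ is a Borel function of $H_N$. Its analogue for $(Y',a')$ is the same function of $H'_N$. As $\sigma_0(Y')=\sigma_0(Y)$, we get
\[
\rho(Y',a')\le\rho(Y,a)+2\|\sigma_0(Y)\Delta W_1\|_{L^2}\le Ch^{1/4}.
\]
So $(\alpha,Y',a')$ satisfies \eqref{eq:match}, and (ii) is proved.
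\end{proof}

\begin{remark}
We do not use the exact identity $\bar V=\widehat V$ of \cite[Theorem~4.1]{BCLR26}, which can fail when $\xi$ has an atom. Take $T=N=d=1$, $\xi=0$, $A=[-1,1]$, $b=u$, $\sigma=f=0$ and $g=-G$, with $G$ from Remark~\ref{rem:constant}. Every feedback control is deterministic, so $\widehat V=0$. A $\cG$-measurable fair sign has cost $-1/2$. Step~3 avoids this obstruction by giving up the first time step.
\end{remark}

\section{Particle System Approximation}\label{sec:particles}

For a random path $Z$, let
\[
\eps_M(Z)=\big\|\cW\big(\cL_M(Z),\cL(Z)\big)\big\|_{L^2},
\]
where $\cL_M(Z)$ is formed from independent copies of $Z$. This depends only on $\cL(Z)$, and $\eps_\infty(Z)=0$. If the pairs $(Z^m,\tilde Z^m)$ are identically distributed, coupling equal indices gives, for all $M\le\infty$,
\begin{equation}\label{eq:couple}
\E\,\cW\big(\cL_M(Z),\cL_M(\tilde Z)\big)^2\le\E\|Z-\tilde Z\|_2^2 .
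\end{equation}
By the triangle inequality, it follows that
\begin{equation}\label{eq:epslip}
\eps_M(Z)\le\eps_M(\tilde Z)+2\big(\E\|Z-\tilde Z\|_2^2\big)^{1/2}.
\end{equation}

The theorem rests on Proposition~\ref{prop:match} and two lemmas, proved in Sections~\ref{ssec:stab} and~\ref{ssec:emp}. In both lemmas $C$ may also depend on $c'$.

\begin{lemma}[Stability]\label{lem:stab}
Suppose that Assumption~\ref{ass} holds. Let $a\in\cA^\pi$, and let $Y$ be adapted with $Y_0=\xi$ and $\E\max_n|Y_n|^2\le c'$. Then, for $1\le M\le\infty$,
\[
|J^M(a)-I(Y,a)|\le C\Big(\rho(Y,a)+\max_{n\le N}\eps_M(\ell_nY)\Big).
\]
\end{lemma}

\begin{lemma}[Empirical measure]\label{lem:emp}
Let $q>2$. Let $Z$ be a continuous process in $\R^d$ with $\E\|Z\|_\infty^q\le c'$ and $\E|Z_t-Z_s|^2\le c'|t-s|$ for all $s,t\in[0,T]$. Then $\eps_M(Z)\le C(1+\log M)^{-1/4}$ for every integer $M\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
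Let $\delta=h^{1/4}$ if $M=\infty$. Let $\delta=h^{1/4}+(1+\log M)^{-1/4}$ if $M<\infty$, in which case $q>2$. Take any triple $(\alpha,Y,a)$ supplied by Proposition~\ref{prop:match}. Since $Y\eqd(X^\alpha_{t_n})_n$, the bounds \eqref{eq:close} and \eqref{eq:epslip} and Lemmas~\ref{lem:moments} and~\ref{lem:emp} give
\[
\eps_M(\ell_nY)\le\eps_M(X^\alpha_{\cdot\wedge t_n})+Ch^{1/2}\le C\delta .
\]
Lemma~\ref{lem:stab} and \eqref{eq:match} then yield $|J^M(a)-J(\alpha)|\le C\delta$. Part (i) of the proposition supplies such a triple for every $a\in\cA^\pi$. Part (ii) supplies one, with $a\in\cA^W$, for every $\alpha\in\cA$. Therefore
\[
V-C\delta\le\inf_{a\in\cA^\pi}J^M(a)\le\inf_{a\in\cA^W}J^M(a)\le V+C\delta .
\]
The case $M=\infty$ is assertion (i), and the case $M<\infty$ is assertion (ii).
\end{proof}

\begin{remark}
Suppose that the time exponent $1/4$ in Assumption~\ref{ass} is replaced by $\beta\in(0,1/2]$. Then \eqref{eq:freeze} holds with $h^\beta$, and all other time errors are $O(h^{1/2})$. So Theorem~\ref{thm:main} holds with $h^\beta$ in place of $h^{1/4}$.

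A logarithm in $M$ cannot be avoided if the particle term is to be uniform in $h$. Take $d=d^W=1$, $\xi=0$, $b=f=0$, $\sigma=1$ and $g(x,\nu)=\cW(\nu,\cL(W))$. Then $V=0$, while $V^M$ is at least the $M$-point quantisation error of Brownian motion, which has order $(\log M)^{-1/2}$ \cite{LP02}.
\end{remark}

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{ssec:moments}

Let $2\le p\le q$ and let $\theta$ be a stopping time. By \eqref{eq:growth} and the Burkholder--Davis--Gundy inequality,
\[
\E\|X_{\cdot\wedge t\wedge\theta}\|_\infty^p\le C+C\int_0^t\Big(\E\|X_{\cdot\wedge s\wedge\theta}\|_\infty^p+\big(\E\|X_{\cdot\wedge s}\|_\infty^2\big)^{p/2}\Big)\dd s .
\]
With $p=2$ and $\theta=T$, Gronwall's lemma gives $\E\|X\|_\infty^2\le C$. Next take $p=q$ and $\theta=\inf\{t:|X_t-\xi|\ge j\}$, apply Gronwall's lemma, and let $j\to\infty$. This gives the first bound. The second follows from It\^o's isometry, since $\E|B_s|^2+\E|\Sigma_s|^2\le C$. \qed

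\subsection{Proof of Lemma~\ref{lem:stab}}\label{ssec:stab}

Take independent copies $(\xi^m,W^m,a^m,Y^m)$ of $(\xi,W,a,Y)$, and let $\bar X^m$ solve \eqref{eq:scheme}. The pairs $(\bar X^m,Y^m)$ are exchangeable. Each $\Delta W^m_{n+1}$ is independent of the joint history of all copies up to $t_n$.

Put $v_n=\E\max_{k\le n}|\bar X_k|^2$, so that $\E\,\fm(\cL_M(\ell_n\bar X))^2\le v_n$. Doob's inequality and \eqref{eq:growth} give $v_n\le C+Ch\sum_{k<n}v_k$. Hence $v_N\le C$.

Write $\rho=\rho(Y,a)$ and $\eps=\max_n\eps_M(\ell_nY)$, and define
\[
e_n=\max_{k\le n}\E|\bar X_k-Y_k|^2,\qquad
D_n=\|\ell_n\bar X-\ell_nY\|_2+\cW\big(\cL_M(\ell_n\bar X),\cL(\ell_nY)\big).
\]
Inserting $\cL_M(\ell_nY)$ and using \eqref{eq:interp} and \eqref{eq:couple}, we get $\|D_n\|_{L^2}\le2\sqrt{e_n}+\eps$. Subtracting the definition of $R_n$ from the summed scheme gives
\[
\bar X_n-Y_n=-R_n+\sum_{k<n}\big(\delta b_k\,h+\delta\sigma_k\,\Delta W_{k+1}\big),
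\]
where $\delta b_k$ and $\delta\sigma_k$ are the differences of the coefficients. Both systems use the same action $a_k$, so $|\delta b_k|+|\delta\sigma_k|\le LD_k$. The Cauchy--Schwarz inequality and the orthogonality of martingale increments yield
\[
e_n\le C\rho^2+Ch\sum_{k<n}\E D_k^2\le C(\rho^2+\eps^2)+Ch\sum_{k<n}e_k .
\]
By the discrete Gronwall lemma, $e_N\le C(\rho^2+\eps^2)$. Hence $\|D_n\|_{L^2}\le C(\rho+\eps)$ for all $n\le N$.

By Assumption~\ref{ass}(ii), the running costs at step $n$ differ by at most $L\Theta_nD_n$, and the terminal costs by at most $L\Theta_ND_N$. Here $\Theta_n$ is the corresponding factor $\Theta$, and $\E\Theta_n^2\le C(1+v_N+c')\le C$. The Cauchy--Schwarz inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:emp}}\label{ssec:emp}

Let $k=\lceil(1+\log M)^{1/2}\rceil$ and $r=k^{1/(q-2)}$. Define a step function $\tilde Z$ as follows. If $\|Z\|_\infty>r$, put $\tilde Z=0$. Otherwise its value on $[jT/k,(j+1)T/k)$, for $0\le j<k$, is $Z_{jT/k}$ with each coordinate rounded towards zero to a multiple of $1/k$. Then
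\[
\E\|Z-\tilde Z\|_2^2\le c'r^{2-q}+\frac{2c'T}{k}+\frac{2d}{k^2}\le\frac Ck .
\]

The path $\tilde Z$ takes at most $K=(2kr+1)^{kd}$ values, each of norm at most $r$. Let $p_i$ be their probabilities and $\hat p_i$ their frequencies among $M$ independent copies. Leave the common mass of the two measures in place. The rest has mass $\frac12\sum_i|\hat p_i-p_i|$ and moves by at most $2r$. Thus
\[
\eps_M(\tilde Z)^2\le2r^2\sum_i\E|\hat p_i-p_i|\le2r^2\sum_i\sqrt{p_i/M}\le2r^2\sqrt{K/M}.
\]
Since $k^2\le4(1+\log M)$, we have $\log(r^2\sqrt K)\le Ck\log(2k)\le C+\frac14\log M$. Hence $\eps_M(\tilde Z)^2\le CM^{-1/4}\le C/k$. By \eqref{eq:epslip}, $\eps_M(Z)^2\le C/k\le C(1+\log M)^{-1/2}$. \qed

\end{document}
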